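\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\Ki{\mathcal{K}_{\infty}}
\def\KL{\mathcal{KL}}
\def\C{\mathcal{C}}
\def\w{\mathsf{w}}

\title{Minima of classical Krasovskii functionals characterize input-to-state stability of systems with discrete delays, but finitely many integrals do not always suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-invariant system with finitely many discrete delays and a locally Lipschitz right-hand side is shown to be input-to-state stable if and only if it has a Lyapunov--Krasovskii functional that is the lower envelope of countably many classical ones. Each of these is a smooth function of the current state plus single integrals over the past. Only finitely many are active on a bounded set of histories that stays away from zero in the mean. The decrease of the envelope follows from pointwise inequalities for the associated nondelayed system, in which no history appears. In addition, a smooth four-dimensional system with one delay is constructed that is uniformly globally asymptotically stable, but for which no function of finitely many point values, multiple integrals and maxima of the history, with continuous kernels, decreases strictly along all nonzero solutions. Thus the countable family cannot in general be replaced by a finite one, and the complete-type functionals of the linear theory have no nonlinear counterpart of this finite form.
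\end{abstract}

\section{Introduction}

A converse Lyapunov theorem says where a proof of stability can be found. For a finite-dimensional system with a locally Lipschitz right-hand side, it is enough to look among the smooth functions of finitely many variables, and the decrease condition is an inequality between such functions \citep{lsw}.

For time-delay systems, converse theorems also exist, both for uniform global asymptotic stability and for input-to-state stability \citep{kar06,kpj,survey}. They have recently been extended to broad classes of infinite-dimensional systems \citep{bm}. These theorems build the functional from suprema over future solutions, and its decrease condition ranges over an infinite-dimensional space. The functionals used in applications look quite different. Since the work of \citet{kra}, they have been assembled from a few point values and integrals of the history. For linear systems nothing is lost in this way: the complete-type functionals, which involve at most double integrals, are necessary and sufficient for exponential stability \citep{kz}, and so are suitable finite approximations of them \citep{bsg}. No corresponding result appears to be available for general nonlinear systems.

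\citet{mh} proved two facts that bear on this gap. First, for systems with discrete delays, robust forward completeness is equivalent to forward completeness of the nondelayed system in which the delayed states are replaced by measurable inputs. By \citet{as}, it is thus equivalent to a differential inequality for one function of finitely many variables. Second, global asymptotic stability does not imply robust forward completeness and need not be uniform; see \citet{cwmb} and \citet{bcmw} for later developments. A decreasing functional with the usual upper and lower bounds forces robust forward completeness, so only the uniform notion can be characterized by such functionals. This raises two questions. Can uniform stability, like robust forward completeness, be expressed through pointwise inequalities for the nondelayed system? Can it be expressed through finitely many functions?

In this paper, for locally Lipschitz systems with finitely many constant discrete delays, the first question is answered affirmatively. Theorem~\ref{thm:A} shows that input-to-state stability is equivalent to a countable system of pointwise inequalities. These make the lower envelope of a family of single-integral functionals decay exponentially, up to an input gain. No growth condition or local exponential stability is assumed. Theorem~\ref{thm:B} answers the second question negatively for the customary way of building functionals. It gives one smooth, uniformly globally asymptotically stable system for which no function of finitely many point values, multiple integrals and maxima is strictly decreasing, whatever the continuous kernels and the orders of the integrals.

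Several ingredients come from earlier work. The inequalities of Theorem~\ref{thm:A} are coupled in the manner of the Lyapunov--Metzler inequalities of \citet{gc}. Families of Lyapunov functions indexed by a graph appear in \citet{ajpr}. Pointwise inequalities for one time-varying single-integral functional were used by \citet{mkms} to bound peaks of solutions. The trees of Section~\ref{sec:trees} are related to the symbolic models that \citet{ppdt} obtained under incremental stability, which is not assumed here. The idea behind Theorem~\ref{thm:B} is that of the parity obstruction of \citet{mp}. It is applied to the generalized inner product of \citet{bns} by means of a Borsuk--Ulam theorem for products of spheres \citep{fh}.

\section{Basic Definitions and Assumptions}

\subsection{Notation}

The Euclidean norm is $|\cdot|$, except that $|v|=\max_i|v_i|$ for a list of vectors $v=(v_1,\ldots,v_\ell)$. The closed ball of radius $r$ about $y$ is $B_r(y)$, and $B_r=B_r(0)$. An $\varepsilon$-net of a compact set is a finite subset whose closed $\varepsilon$-balls cover the set. The classes $\Ki$ and $\KL$ have their usual meaning, and smooth means $C^\infty$. Inputs are measurable and locally essentially bounded, and $\|u\|_\infty$ is the essential supremum of $|u|$. The space $\C$ of continuous functions $[-\tau,0]\to\R^n$ carries the supremum norm $\|\cdot\|$, and $x_t(s)=x(t+s)$. A smooth nondecreasing $\chi:\R\to[0,1]$ is fixed, with $\chi(r)=0$ exactly for $r\le1$ and $\chi(r)=1$ for $r\ge2$.

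\subsection{Time-delay Systems}

Let $0<\tau_1<\cdots<\tau_\ell=\tau$ and $\bar\tau=\tau_1+\cdots+\tau_\ell$. Consider
\begin{equation}\label{eq:tds}
\dot x(t)=f\big(x(t),(x(t-\tau_1),\ldots,x(t-\tau_\ell)),u(t)\big),
\end{equation}
together with the associated nondelayed system, whose inputs are $v=(v_1,\ldots,v_\ell)$ and $u$:
\begin{equation}\label{eq:ode}
\dot z(t)=f(z(t),v(t),u(t)).
\end{equation}

\begin{assum}\label{as:f}
The function $f:\R^n\times\R^{\ell n}\times\R^{n_u}\to\R^n$ is locally Lipschitz and $f(0,0,0)=0$.
\end{assum}

This assumption is in force throughout. Each initial condition $\phi\in\C$ and input $u$ then determine a unique maximal solution of~\eqref{eq:tds}, which can cease to exist only by becoming unbounded \citep[Theorem~2]{survey}.

\begin{defn}
System~\eqref{eq:tds} is
\begin{itemize}
\item \emph{forward complete} (FC) if all its maximal solutions are defined for all $t\ge0$, and likewise for~\eqref{eq:ode};
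\item \emph{robustly forward complete} (RFC) if it is FC and, for all $r,T>0$, the solutions with $\|\phi\|\le r$ and $\|u\|_\infty\le r$ have a common bound on $[0,T]$;
\item \emph{input-to-state stable} (ISS) if it is FC and there are $\beta\in\KL$ and $\gamma_0\in\Ki$ such that all solutions satisfy
\begin{equation}\label{eq:iss}
|x(t)|\le\beta(\|\phi\|,t)+\gamma_0(\|u\|_\infty),\qquad t\ge0.
\end{equation}
\end{itemize}
When $f$ does not depend on $u$, ISS is called \emph{uniform global asymptotic stability} (UGAS). Such a system is \emph{globally exponentially stable} (GES) if $\beta(r,t)=Kre^{-pt}$ can be taken with $K,p>0$. It is \emph{globally asymptotically stable} (GAS) if it is FC, the origin is Lyapunov stable and all solutions tend to zero.
\end{defn}

Two known results will be used.

\begin{fact}[{\citealp[Section~4]{mh}; \citealp[Proposition~5.1]{lsw}}]\label{f:1}
System~\eqref{eq:tds} is RFC if and only if~\eqref{eq:ode} is FC. In that case, for all $r,T>0$, the solutions of~\eqref{eq:ode} with $|z(0)|$, $\|v\|_\infty$ and $\|u\|_\infty$ at most $r$ have a common bound on $[0,T]$.
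\end{fact}

\begin{fact}[{\citealp[Theorem~1]{kpcw}}]\label{f:2}
A system~\eqref{eq:tds} without inputs is UGAS if and only if it is GAS and RFC.
\end{fact}

\section{Minima of Classical Functionals}

\subsection{Main Result and Rationale}

By a classical functional we mean one of the form
\begin{equation}\label{eq:Vj}
V_j(\phi)=a_j(\phi(0))+\sum_{i=1}^{\ell}\int_{-\tau_i}^0 g_j(s,\phi(s))\,ds.
\end{equation}
The next definition mentions neither histories nor solutions.

\begin{defn}\label{def:fam}
A \emph{Krasovskii family} for~\eqref{eq:tds} is a countable family $(a_j,g_j)_{j\in J}$ of smooth nonnegative functions, $a_j$ on $\R^n$ and $g_j$ on $[-\tau,0]\times\R^n$, with the following properties for some $\alpha_1,\alpha_2,\gamma\in\Ki$.
\begin{enumerate}
\item[(K1)] $a_j(x)\ge\alpha_1(|x|)$ for all $j$ and $x$. For each $r>0$ and $x\in B_r$, some $j$ satisfies $a_j(x)+g_j(s,y)\le\alpha_2(r)$ for all $s$ and all $y\in B_r$.
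\item[(K2)] For all $\varepsilon,R>0$, all but finitely many $j$ satisfy $a_j(x)+g_j(s,y)\ge R$ for all $s,x,y$ with $|x|+|y|\ge\varepsilon$.
\item[(K3)] For each $j$ and each point $(x,v,u)$ there are $j'\in J$, $\pi\ge0$ and $c\in\R$ such that
\begin{multline}\label{eq:K3a}
\nabla a_j(x)f(x,v,u)+\sum_{i=1}^\ell\big[g_j(0,x)-g_j(-\tau_i,v_i)\big]+\pi\big[a_{j'}(x)-a_j(x)\big]\\
\le-a_j(x)+\gamma(|u|)-c\bar\tau
\end{multline}
and, for all $(s,y)$,
\begin{equation}\label{eq:K3b}
-\partial_sg_j(s,y)+\pi\big[g_{j'}(s,y)-g_j(s,y)\big]\le-g_j(s,y)+c.
\end{equation}
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:A}
Under Assumption~\ref{as:f}, the following are equivalent.
\begin{enumerate}[a)]
\item System~\eqref{eq:tds} is ISS.
\item System~\eqref{eq:tds} has a Krasovskii family.
\end{enumerate}
For any Krasovskii family, $V=\inf_jV_j$ is continuous, and it is the minimum of finitely many $V_j$ on each set
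\[
\Omega_{\varepsilon,R}=\Big\{\phi\in\C:\ \|\phi\|\le R,\ \int_{-\tau}^0\big(|\phi(0)|+|\phi(s)|\big)\,ds\ge\varepsilon\Big\},\qquad \varepsilon,R>0.
\]
Moreover, for all $\phi\in\C$ and along all solutions,
\begin{gather}
\alpha_1(|\phi(0)|)\le V(\phi)\le(1+\bar\tau)\alpha_2(\|\phi\|),\label{eq:sand}\\
V(x_t)\le e^{-t}V(x_0)+\int_0^te^{s-t}\gamma(|u(s)|)\,ds.\label{eq:dec}
\end{gather}
\end{thm}

One classical functional is not enough even for the GES equation $\dot x(t)=-x(t-1)$. Indeed, if $V=V_j$ satisfied~\eqref{eq:sand} and~\eqref{eq:dec}, then $g_j(s,0)=0$. Histories bounded by $1$, with $\phi(0)=1$ and support shrinking to $\{0\}$, would then give $0<a_j(1)\le e^{-1}a_j(1)$ at $t=1$.

\medskip\noindent\textbf{Proof of b) $\Rightarrow$ a) and of the assertions on $V$.}
The bounds~\eqref{eq:sand} follow from (K1). If $\phi\in\Omega_{\varepsilon,R}$, then $|\phi(0)|+|\phi(s)|\ge\varepsilon/(2\tau)$ on a set of measure at least $\varepsilon/(4R)$. Also,
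\[
V_j(\phi)\ge\min\{1,1/\tau\}\int_{-\tau}^0\big[a_j(\phi(0))+g_j(s,\phi(s))\big]\,ds.
\]
By (K2), all but finitely many $V_j$ therefore exceed $(1+\bar\tau)\alpha_2(R)+1$ throughout $\Omega_{\varepsilon,R}$, and $V$ is a finite minimum there. Every $\phi\ne0$ is interior to one of these sets. Together with~\eqref{eq:sand}, this shows that $V$ is continuous.

Along a solution, each $t\mapsto V_j(x_t)$ is locally absolutely continuous. Its derivative is, almost everywhere,
\[
\nabla a_j(x(t))\dot x(t)+\sum_{i=1}^\ell\Big[g_j(0,x(t))-g_j(-\tau_i,x(t-\tau_i))-\int_{-\tau_i}^0\partial_sg_j(s,x_t(s))\,ds\Big].
\]
Apply (K3) at the current values of $(x,v,u)$. Integrate~\eqref{eq:K3b} with $y=x_t(s)$ over each $[-\tau_i,0]$ and add the results to~\eqref{eq:K3a}. This gives
\[
\tfrac{d}{dt}V_j(x_t)\le-V_j(x_t)+\gamma(|u(t)|)+\pi\big[V_j(x_t)-V_{j'}(x_t)\big].
\]
The last term is nonpositive if $j$ attains the minimum. On the open set of times where $x_t\ne0$, the function $V(x_t)$ is locally a finite minimum. It is thus locally absolutely continuous there, and its derivative agrees almost everywhere with that of a minimizing $V_j$. Hence $\frac{d}{dt}V(x_t)\le-V(x_t)+\gamma(|u(t)|)$ almost everywhere on this set. Integrating from $0$, or from the last time at which the history was zero, gives~\eqref{eq:dec}. Finally,~\eqref{eq:sand} and~\eqref{eq:dec} exclude finite escape and yield~\eqref{eq:iss}.\qed

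\medskip\noindent\textbf{Rationale of a) $\Rightarrow$ b).}
Each $V_j$ tests one guess about the recent past. The guess is that the history was in a given ball some time ago, and that the solution has since followed a given thin tube. The functional is a countdown to the time at which a smaller ball is reached, plus penalties for deviating from the guess. The function $a_j$ penalizes the present deviation and $g_j$ the past ones. If a delayed value contradicts the guess, it may push the solution out of the tube. At the same instant, however, its penalty leaves the integral, and this pays for the increase of $a_j$.

The obstacle is that a ball of histories is not compact, so finitely many thin tubes cannot cover it. For this reason nothing is guessed about the initial history except its size. Its values are treated as arbitrary measurable inputs of~\eqref{eq:ode}, and Fact~\ref{f:1} shows that this does no harm. What the solution does afterwards is uniformly Lipschitz, and finitely many tubes cover it. The details occupy Sections~\ref{sec:trees}--\ref{sec:ver}.

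\medskip
Combining Theorem~\ref{thm:A} with Facts~\ref{f:1} and~\ref{f:2} gives the following.

\begin{cor}
For a system~\eqref{eq:tds} without inputs, the following are equivalent: it has a Krasovskii family; it is UGAS; it is GAS and~\eqref{eq:ode} is FC.
\end{cor}

\subsection{Finite Trees of Approximate Solutions}\label{sec:trees}

From here to the end of Section~\ref{sec:ver}, system~\eqref{eq:tds} is ISS. For $0<\mu\le r$, an \emph{$(r,\mu)$-motion} is a solution $z$ of~\eqref{eq:ode} with $|z(0)|\le r$, $\|u\|_\infty\le\mu$ and, for every $i$,
\[
|v_i(t)|\le r\quad(0\le t<\tau_i),\qquad v_i(t)=z(t-\tau_i)\quad(t\ge\tau_i).
\]
The initial pieces of the $v_i$ are measurable and need not come from a common history. ISS implies RFC. So, by Fact~\ref{f:1} applied on successive intervals of length $\tau_1$, any choice of $z(0)$, $u$ and these pieces determines a motion on $[0,\infty)$.

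\begin{lem}\label{lem:mot}
There is $\rho\in\Ki$, with $\rho(r)\ge r$, such that every $(r,\mu)$-motion satisfies $|z(t)|\le\rho(r)$ for $t\ge0$ and $|z(t)|\le\beta(\rho(r),t-\tau)+\gamma_0(\mu)$ for $t\ge\tau$.
\end{lem}

\begin{proof}
Let $\rho_0(r)$ be the supremum of $|z(t)|$ over all $(r,r)$-motions and $t\in[0,\tau]$. It is nondecreasing in $r$, and finite by $\lceil\tau/\tau_1\rceil$ applications of Fact~\ref{f:1}. Take $L_0$ with $|f(x,v,u)|\le L_0\max\{|x|,|v|,|u|\}$ whenever this maximum is at most $1$. Gronwall's lemma, applied to $\max\{r,\max_{[0,t]}|z|\}$, gives $\rho_0(r)\le re^{L_0\tau}$ when $re^{L_0\tau}<1$. Hence some $\rho\in\Ki$ satisfies
\[
\rho(r)\ge r+\rho_0(r)+\beta(\rho_0(r),0)+\gamma_0(r).
\]
For $t\ge\tau$, a motion solves~\eqref{eq:tds} with initial history $z|_{[0,\tau]}$. Both claims now follow from~\eqref{eq:iss}.
\end{proof}

Define, for $k\in\Z$,
\[
r_0=1,\qquad r_{k+1}=8\rho(2r_k),\qquad\mu_k=\min\{r_k,\gamma_0^{-1}(r_{k-1}/8)\}.
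\]
Then $r_{k+1}\ge16r_k$, and both sequences increase strictly from $0$ to $\infty$. By Lemma~\ref{lem:mot} there is an integer $T_k\ge2\tau+1$ such that every $(2r_k,\mu_k)$-motion satisfies
\begin{equation}\label{eq:lev}
|z(t)|\le r_{k+1}/8\quad(t\ge0),\qquad|z(t)|\le r_{k-1}/4\quad(t\ge T_k-\tau-1).
\end{equation}

Fix a \emph{level} $k$. The objects introduced next depend on $k$, although this is not always displayed. Let $\tilde f$ be obtained from $f$ by projecting each of the arguments $x,v_1,\ldots,v_\ell,u$ radially onto $B_{r_{k+1}}$. Let $M$ bound $|\tilde f|$, and let $L\ge1$ be a Lipschitz constant of $\tilde f$ for the norm $\max\{|x|,|v|,|u|\}$. For a step $h$ with $1/h\in\N$, put
\[
t_p=ph\quad(p\in\Z),\qquad\eta=2(M+1)h,\qquad\delta=L(M+1)h.
\]
Only steps so small that $3\delta\le1$ and $2\eta\le r_{k-1}/8$ are considered.

Given a \emph{word} $\w=(y_0,\ldots,y_q)$ of points of $\R^n$, let $E_p=B_{2\eta}(y_p)$ for $0\le p\le q$ and $E_p=B_{2r_k}$ for $p<0$. Put $p_i=q-\lceil\tau_i/h\rceil$. Then $p_i<q$ and
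\begin{equation}\label{eq:pi}
t\in[t_q,t_{q+1}]\quad\Longrightarrow\quad t-\tau_i\in[t_{p_i},t_{p_i+2}].
\end{equation}
The expected delayed values, the expected velocities and the tube of $\w$ are
\begin{align*}
S_{\w,i}&=E_{p_i-1}\cup E_{p_i}\cup E_{p_i+1},\\
Q_\w&=\operatorname{conv}\{\tilde f(y_q,v,u):\ v_i\in S_{\w,i}\text{ for all }i,\ |u|\le\mu_k\},\\
Z_\w(\theta)&=y_q+\theta Q_\w+B_{3\delta h},\qquad0\le\theta\le h.
\end{align*}
These sets are compact, and $Z_\w(\theta)\subset B_{\eta/2}(y_q)$.

The \emph{words of level $k$} are defined recursively. The \emph{roots} are the words $(y_0)$ with $y_0$ in a fixed $\delta h$-net of $B_{r_k/2}$. If $\w=(y_0,\ldots,y_q)$ has level $k$ and $t_q<T_k$, its \emph{children} are obtained by appending a point $y_{q+1}$ of a fixed $\delta h$-net of $Z_\w(h)$. There are finitely many words of level $k$, and consecutive points of each are at distance at most $\eta/2$.

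\begin{lem}\label{lem:shadow}
If $h$ is small enough, every point $y_p$ of every word of level $k$ satisfies
\[
|y_p|+2\eta\le r_{k+1}/4,\qquad\text{and}\qquad|y_p|+2\eta\le r_{k-1}/2\ \text{ if }t_p\ge T_k-\tau-1.
\]
\end{lem}

\begin{proof}
The constants in $O(\cdot)$ will depend on $k$, but not on $h$ or on the word $(y_0,\ldots,y_q)$. Let $p<q$ and $\w_p=(y_0,\ldots,y_p)$. A finite convex combination is the average of a piecewise constant function. Since $y_{p+1}\in Z_{\w_p}(h)$, there are thus piecewise constant $\hat v,u$ on $[t_p,t_{p+1})$, with $\hat v_i(t)\in S_{\w_p,i}$ and $|u(t)|\le\mu_k$, such that
\begin{equation}\label{eq:euler}
\Big|y_{p+1}-y_p-\int_{t_p}^{t_{p+1}}\tilde f(y_p,\hat v(t),u(t))\,dt\Big|\le3\delta h=O(h^2).
\end{equation}
Set $\hat v=0$ and $u=0$ from $t_q$ on. For $t<\tau_i$, only sets $E_{p'}$ with $p'\le0$ are involved, so $|\hat v_i(t)|\le2r_k$. Let $z$ be the $(2r_k,\mu_k)$-motion with $z(0)=y_0$, input $u$, and $v_i=\hat v_i$ on $[0,\tau_i)$. By~\eqref{eq:lev}, $\dot z=\tilde f(z,v,u)$, and so $|\dot z|\le M$.

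Put $e_p=\max_{0\le p'\le p}|z(t_{p'})-y_{p'}|$, and let $t\in[t_p,t_{p+1})$ with $p<q$. Then $|z(t)-y_p|\le e_p+Mh$. If $t\ge\tau_i+3h$, then $\hat v_i(t)\in B_{2\eta}(y_{p'})$ for some $0\le p'\le p$ with $|t_{p'}-(t-\tau_i)|\le3h$, by~\eqref{eq:pi}. Therefore
\[
|v(t)-\hat v(t)|\le e_p+2\eta+3Mh
\]
unless $t$ belongs to one of the intervals $[\tau_i,\tau_i+3h)$. These have total length at most $3\ell h$, and on them we use $|\tilde f|\le M$. Summing~\eqref{eq:euler} and comparing with the integral equation for $z$ gives $e_p\le Lh\sum_{p'<p}e_{p'}+O(h)$ for $p\le q$. As $t_q\le T_k$, the discrete Gronwall lemma yields $e_q=O(h)$. For small $h$ we get $e_q+2\eta\le r_{k-1}/8$, and~\eqref{eq:lev} completes the proof.
\end{proof}

Fix such an $h$ for every level. For a word $\w$ of level $k$, we then have $Z_\w(\theta)\subset B_{r_{k+1}/4}$ and $S_{\w,i}\subset B_{r_{k+1}}$. Since $L\eta/2=\delta$, it follows that
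\begin{equation}\label{eq:vel}
x\in Z_\w(\theta),\quad v_i\in S_{\w,i}\text{ for all }i,\quad|u|\le\mu_k\quad\Longrightarrow\quad f(x,v,u)\in Q_\w+B_\delta.
\end{equation}

\subsection{Construction of the Family}

\emph{Penalty for the present.} For $\w=(y_0,\ldots,y_q)$ of level $k$ and $\theta\in[0,h]$, let
\[
\Delta_\w(\theta,x)=K_\w e^{-\theta}\int_{|\nu|=1}\chi\Big(1+\nu\cdot(x-y_q)-\theta\max_{\xi\in Q_\w}\nu\cdot\xi-\delta(h+\theta)\Big)\,d\nu,
\]
where $d\nu$ is surface measure (counting measure if $n=1$) and $K_\w>0$. This function is smooth. It vanishes exactly when $x$ belongs to the convex set $y_q+\theta Q_\w+B_{\delta(h+\theta)}$, which is at distance at least $\delta h$ from the complement of $Z_\w(\theta)$. By compactness, $K_\w$ can be chosen so large that the second of the following properties holds:
\begin{align}
\Delta_\w(0,x)&=0&&\text{if }|x-y_q|\le\delta h,\label{eq:D1}\\
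\Delta_\w(\theta,x)&\ge1&&\text{if }x\in B_{r_{k+1}}\setminus Z_\w(\theta),\label{eq:D2}\\
\partial_\theta\Delta_\w+\nabla_x\Delta_\w\,\xi+\Delta_\w&\le0&&\text{if }\xi\in Q_\w+B_\delta.\label{eq:D3}
\end{align}
The third follows by differentiating under the integral, since $\chi'\ge0$. Let $D_k>0$ bound $|\partial_\theta\Delta_\w+\Delta_\w|$ and $|\nabla_x\Delta_\w|$ on $[0,h]\times B_{r_{k+1}}$ for all words of level $k$.

\emph{Weights.} Starting from $A_0=1$ and proceeding in both directions, choose $A_k>0$ with
\[
A_k\ge e^{3(T_k+1)}A_{k-1}\quad(k\in\Z),\qquad\lim_{k\to-\infty}A_{k+1}D_k=0.
\]
Let $F_m$ be the maximum of $|f|$ over $|x|,|v|,|u|\le2r_{m+1}$, and put
\[
N_m=(1+F_m)\sup_{k\le m}A_{k+1}D_k,\qquad C_m=1+e^\tau N_m.
\]
The sequence $N_m$ is finite, nondecreasing, and tends to $0$ as $m\to-\infty$. So there is $\gamma\in\Ki$ with $\gamma(\mu_m)\ge N_m$ for all $m$. Define the locally finite sums
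\[
b_k(x)=\sum_{m>k}(1+A_{m+1})\,\chi(4|x|/r_m),\qquad\sigma_k(y)=\sum_{m\ge k}C_m\,\chi(|y|/r_m).
\]
They are smooth. The function $\sigma_k$ vanishes on $B_{r_k}$, while $b_k$ and $\nabla b_k$ vanish on $B_{r_{k+1}/4}$.

\emph{Penalty for the past.} For $\w=(y_0,\ldots,y_q)$ of level $k$, set
\[
P_p(y)=\begin{cases}C_k\,\chi(|y|/r_k),&p<0,\\(C_k+C_{k-1})\,\chi(|y-y_p|/\eta),&0\le p\le q.\end{cases}
\]
Thus $P_p\ge C_k$ outside $E_p$. For each integer $p\le q$ and $t\in[t_p,t_{p+1}]$, set
\[
\Gamma_\w(t,y)=\sigma_{k+1}(y)+(1-\lambda)P_{p-1}(y)+\lambda P_p(y),\qquad\lambda=\chi\big(1+(t-t_p)/h\big).
\]
This defines a smooth function for $t\le t_{q+1}$. Its first two $t$-derivatives are bounded, and it equals $\sigma_k(y)$ for $t\le0$.

\emph{The family.} For $j=(k,\w,\theta)$, with $\w=(y_0,\ldots,y_q)$ of level $k$ and $\theta\in[0,h]$, define
\begin{align*}
a_j(x)&=A_ke^{-3t_q-2\theta}+A_{k+1}\Delta_\w(\theta,x)+b_k(x),\\
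g_j(s,y)&=e^s\,\Gamma_\w(t_q+\theta+s,y).
\end{align*}
The second $\theta$-derivatives of these functions are bounded in absolute value by a constant $L_k'$ that depends only on the level. Choose $h'>0$ with $h/h'\in\N$ and
\begin{equation}\label{eq:hprime}
(1+\bar\tau)L_k'h'\le A_{k-1}.
\end{equation}
The index set $J$ consists of all triples $(k,\w,\theta)$ with $\theta\in\{0,h',2h',\ldots,h\}$. Each level contributes finitely many indices. Note that
\begin{equation}\label{eq:low}
A_ke^{-3t_q-2\theta}>A_{k-1},\qquad g_j(s,y)\ge e^s\sigma_{k+1}(y).
\end{equation}
Taking a suitable root and $\theta=0$, we also obtain from~\eqref{eq:D1}:
\begin{equation}\label{eq:root}
\text{if }|x|\le r_k/2,\text{ then some }j\in J\text{ has }a_j(x)=A_k\text{ and }g_j(s,y)\equiv e^s\sigma_k(y).
\end{equation}

\subsection{Proof of a) $\Rightarrow$ b) in Theorem~\ref{thm:A}}\label{sec:ver}

\emph{Property (K1).} Let $|x|\ge r_m/2$ and let $j$ have level $k$. If $k\ge m$, then $a_j(x)>A_{m-1}$ by~\eqref{eq:low}. If $k<m$, then $a_j(x)\ge b_k(x)>A_{m+1}$. In view of this and~\eqref{eq:root}, (K1) holds with the piecewise linear functions given by $\alpha_1(r_m/2)=A_{m-2}$ and $\alpha_2(r_m/2)=A_{m+1}$.

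\emph{Property (K2).} At level $k$,
\[
a_j(x)+g_j(s,y)\ge A_{k-1}+b_k(x)+e^{-\tau}\sigma_{k+1}(y).
\]
The first term tends to infinity as $k\to\infty$. The sum of the other two does so as $k\to-\infty$, uniformly for $|x|+|y|\ge\varepsilon$, because all coefficients in $b_k$ and $\sigma_{k+1}$ are at least $1$. Since each level is finite, (K2) follows.

\emph{Property (K3).} Fix $j=(k,\w,\theta)$, with $\w=(y_0,\ldots,y_q)$, and a point $(x,v,u)$. The function $g_j-\partial_sg_j=-e^s\partial_t\Gamma_\w$ is bounded. Consequently, if some $j'$ satisfies
\begin{equation}\label{eq:jump}
a_{j'}(x)<a_j(x)\qquad\text{and}\qquad g_{j'}\le g_j\ \text{ everywhere},
\end{equation}
then~\eqref{eq:K3b} holds with a $c$ independent of $\pi$, and~\eqref{eq:K3a} holds for large $\pi$. There are three cases.

\emph{Case 1: $x\notin Z_\w(\theta)$.} Let $m$ be the least integer greater than $k$ with $|x|\le r_m/2$. If $m=k+1$, then $a_j(x)>A_m$ by~\eqref{eq:D2}. If $m>k+1$, then $|x|>r_{m-1}/2$, so $a_j(x)\ge b_k(x)>A_m$. Take $j'$ from~\eqref{eq:root} at level $m$. Since $\sigma_m\le\sigma_{k+1}$, it satisfies~\eqref{eq:jump}.

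\emph{Case 2: $\theta=h$ and $x\in Z_\w(h)$.} If $t_q<T_k$, take a child $\w'$ with $|x-y_{q+1}|\le\delta h$ and let $j'=(k,\w',0)$. Then $g_{j'}=g_j$ and $a_{j'}(x)=A_ke^{-3t_q-3h}<a_j(x)$, so~\eqref{eq:jump} holds.

If $t_q=T_k$, then $|x|\le r_{k-1}/2$ by Lemma~\ref{lem:shadow}. Take $j'$ from~\eqref{eq:root} at level $k-1$, so that $a_{j'}(x)=A_{k-1}<a_j(x)$. Every $P_p$ that occurs in $g_j$ has $t_p\ge T_k-\tau-1>0$. By Lemma~\ref{lem:shadow}, it equals $C_k+C_{k-1}$ outside $B_{r_{k-1}}$, and hence $P_p\ge\sigma_{k-1}-\sigma_{k+1}$ everywhere. Thus $g_j\ge e^s\sigma_{k-1}=g_{j'}$, and~\eqref{eq:jump} holds again.

\emph{Case 3: $\theta<h$ and $x\in Z_\w(\theta)$.} Take $j'=(k,\w,\theta+h')$, $\pi=1/h'$ and $c=L_k'h'$. Since $\partial_\theta g_j=\partial_sg_j-g_j$, Taylor's formula gives~\eqref{eq:K3b}. It also gives $\pi[a_{j'}(x)-a_j(x)]\le\partial_\theta a_j(x)+L_k'h'$.

Next, $g_j(0,x)=0$. Indeed, $\sigma_{k+1}(x)=0$ and $|x-y_q|\le\eta/2$. In addition, $|x-y_{q-1}|\le\eta$ if $q\ge1$, and $|x|\le r_k$ if $q=0$. So $P_q(x)=P_{q-1}(x)=0$. As $b_k$ and $\nabla b_k$ vanish at $x$,
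\begin{gather*}
\nabla a_jf+\partial_\theta a_j+a_j=-A_ke^{-3t_q-2\theta}+\Xi,\\
\Xi:=A_{k+1}\big[\partial_\theta\Delta_\w+\nabla_x\Delta_\w\,f(x,v,u)+\Delta_\w\big].
\end{gather*}
By~\eqref{eq:hprime} and~\eqref{eq:low}, inequality~\eqref{eq:K3a} will follow from
\begin{equation}\label{eq:pay}
\Xi\le\gamma(|u|)+e^{-\tau}\sum_{i=1}^\ell\Gamma_\w(t_q+\theta-\tau_i,v_i).
\end{equation}
If $|u|\le\mu_k$ and $v_i\in S_{\w,i}$ for all $i$, then $\Xi\le0$ by~\eqref{eq:vel} and~\eqref{eq:D3}. Otherwise, let $m\ge k$ be the least integer with $|v|\le2r_{m+1}$ and $|u|\le\mu_{m+1}$. Then $\Xi\le A_{k+1}D_k(1+F_m)\le N_m$, and one of the following occurs.
\begin{itemize}
\item $|u|>\mu_m$. Then $\gamma(|u|)\ge N_m$.
\item $m>k$ and $|v_i|>2r_m$ for some $i$. Then the $i$th summand in~\eqref{eq:pay} is at least $\sigma_{k+1}(v_i)\ge C_m$.
\item $m=k$ and $v_i\notin S_{\w,i}$ for some $i$. Then $P_p(v_i)\ge C_k$ for $p=p_i-1,p_i,p_i+1$. By~\eqref{eq:pi}, the $i$th summand is again at least $C_m$.
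\end{itemize}
Since $e^{-\tau}C_m\ge N_m$, inequality~\eqref{eq:pay} holds in each situation. This proves (K3) and Theorem~\ref{thm:A}.\qed

\medskip
The construction also shows that the initial history can always be measured by an integral instead of the supremum norm. \citet{mwcb} derive estimates of this kind when a suitable functional is given. Here they follow from ISS alone.

\begin{cor}
If~\eqref{eq:tds} is ISS, there are $\alpha,\tilde\gamma\in\Ki$ and $\tilde\beta\in\KL$ such that all solutions satisfy
\[
|x(t)|\le\tilde\beta\Big(|\phi(0)|+\int_{-\tau}^0\alpha(|\phi(s)|)\,ds,\ t\Big)+\tilde\gamma(\|u\|_\infty).
\]
\end{cor}

\begin{proof}
Choose $\alpha\in\Ki$ with $\alpha(|y|)\ge\sigma_0(y)$. Each $\sigma_k$ vanishes near $0$ and differs from $\sigma_0$ by a bounded function, so $\sigma_k(y)\le H_k\alpha(|y|)$ for some constant $H_k$. Let $r=|\phi(0)|+\int_{-\tau}^0\alpha(|\phi(s)|)\,ds$. By~\eqref{eq:root},
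\[
V(\phi)\le\inf\{A_k+\ell H_kr:\ k\in\Z,\ r\le r_k/2\}.
\]
The right-hand side is finite, nondecreasing in $r$, and tends to $0$ with $r$. It is therefore bounded by a $\Ki$ function of $r$. Now use~\eqref{eq:sand} and~\eqref{eq:dec}.
\end{proof}

\section{Nonexistence of Functionals of Finite Form}

\subsection{Statement and Rationale}

In this section there is one delay $\tau=1$ and no input. The auxiliary notation of the previous section is discarded. For a smooth history $\phi$, write $\phi^{[k]}=(\phi,\dot\phi,\ldots,\phi^{(k)})$.

\begin{defn}\label{def:fin}
A \emph{$k$-point term} is a functional on smooth histories of one of the forms
\[
\int_SK\big(s,\phi^{[k]}(s_1),\ldots,\phi^{[k]}(s_k)\big)\,d\nu(s),\qquad\max_{s\in S}K\big(s,\phi^{[k]}(s_1),\ldots,\phi^{[k]}(s_k)\big),
\]
where $S\subset[-1,0]^k$ is nonempty and compact, $K$ is continuous and $\nu$ is a finite signed Borel measure. A functional has \emph{size at most $k$} if it equals $W(I_1,\ldots,I_k)$ on smooth histories, for some $k$-point terms $I_1,\ldots,I_k$ and an arbitrary function $W:\R^k\to\R$. It has \emph{finite form} if it has size at most $k$ for some $k$, and hence for all larger $k$.
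\end{defn}

Point values are included by taking Dirac measures. The class contains the classical functionals, their finite minima, multiple integrals involving $\dot\phi$, and the Razumikhin-type functionals $\max_se^{ps}U(\phi(s))$ with $U$ continuous. Every exponentially stable linear system with one delay has a complete-type functional, and this has size at most $4$ \citep{kz}.

\begin{thm}\label{thm:B}
\leavevmode
\begin{enumerate}[a)]
\item There is a smooth $f:\R^4\times\R^4\to\R^4$, with $f(x,v)=-x$ for $x$ near $0$, such that
\begin{equation}\label{eq:ex}
\dot x(t)=f(x(t),x(t-1))
\end{equation}
is UGAS and has the following property. For every functional $V$ of finite form and every $R>0$, there are $P\ge R$ and a solution $x$, with $x_0$ and $x_P$ smooth and $|x(t)|\ge R$ on $[-1,P]$, such that $V(x_P)=V(x_0)$.
\item For every $k\in\N$ there is a smooth GES system of the form~\eqref{eq:ex} in $\R^4$ that has the same property with $R=1$ for all functionals of size at most $k$.
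\end{enumerate}
\end{thm}

In particular, every Krasovskii family for the system in a) is infinite. The theorem concerns strict decrease of the functionals in Definition~\ref{def:fin}. It does not address invariance-principle arguments, or general nonlinear functions of an integral placed inside another integral.

\medskip\noindent\textbf{Rationale.}
The history stores a long vector $b$ as a train of pulses. During one cycle, the system evaluates an odd polynomial $G(b)$, replaces $b$ by $-b$, and changes an amplitude variable by $\varepsilon P(G(b)-1)$. Over two cycles the contributions of $G$ cancel, so the amplitude decreases. If $G(b)=1$, however, one cycle changes nothing except the sign of $b$. A strictly decreasing functional must therefore distinguish $b$ from $-b$ whenever $G(b)=1$. Each monomial of $G$ involves more than $k$ pulses, and a topological argument shows that a functional of size $k$ cannot always make this distinction.

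\subsection{A Topological Lemma}

For a vector $b=(b^1,\ldots,b^d)\in(\R^M)^d$ consisting of $d$ blocks, let
\[
G(b)=\sum_{\iota=1}^Mb^1_\iota b^2_\iota\cdots b^d_\iota.
\]

\begin{lem}\label{lem:BU}
For all $d\ge2$ and $N\ge1$ there is $M$ with the following property. Suppose that $F_1,\ldots,F_N:(\R^M)^d\to\R$ are continuous and that each is independent of at least one block. Then some $b$ with entries in $[-1,1]$ satisfies $G(b)=1$ and $F_j(-b)=F_j(b)$ for all $j$.
\end{lem}

\begin{proof}
Let $m=2^dN$ and $M=(m+1)^{d-1}$, and index the entries of a block by $\iota\in\{0,\ldots,m\}^{d-1}$. For $\xi=(\xi^1,\ldots,\xi^{d-1})$ in the product of spheres $(\mathbb S^m)^{d-1}$, define $b(\xi)$ by
\[
b^i_\iota=\xi^i_{\iota_i}\quad(i<d),\qquad b^d_\iota=\prod_{i<d}\xi^i_{\iota_i}.
\]
Its entries lie in $[-1,1]$, and $G(b(\xi))=\prod_{i<d}|\xi^i|^2=1$. For signs $\epsilon\in\{\pm1\}^d$, expand
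\[
F_j\big(\epsilon_1b^1(\xi),\ldots,\epsilon_db^d(\xi)\big)=\sum_{A\subset\{1,\ldots,d\}}F_{j,A}(\xi)\prod_{i\in A}\epsilon_i.
\]
The coefficients are unique and continuous in $\xi$. The one with $A=\{1,\ldots,d\}$ is zero, because $F_j$ is independent of a block. It therefore suffices to find a common zero of the $F_{j,A}$ with $A$ nonempty and proper. There are fewer than $m$ of these.

Replacing $\xi^i$ by $-\xi^i$ changes the signs of the blocks $b^i$ and $b^d$. So it multiplies $F_{j,A}$ by $(-1)^{|A\cap\{i,d\}|}$. This factor is $-1$ for some $i<d$: take $i\notin A$ if $d\in A$, and $i\in A$ otherwise. Thus $F_{j,A}$ defines a section of a real line bundle over $X=(\R\mathrm P^m)^{d-1}$. Its first Stiefel--Whitney class is the sum of the generators $t_i$ for which the factor is $-1$, a nonzero linear form in
\[
H^*(X;\mathbb F_2)=\mathbb F_2[t_1,\ldots,t_{d-1}]/(t_1^{m+1},\ldots,t_{d-1}^{m+1}).
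\]
The top class of the direct sum of these bundles is the product of these linear forms. It is a nonzero polynomial of degree less than $m$, and hence is nonzero in the quotient. A vector bundle with nonzero top Stiefel--Whitney class has no nowhere vanishing section \citep[\S4]{ms}. So the common zero exists.
\end{proof}

\subsection{A Delay Line Used as a Memory}

Consider the linear system, with $y$ and $w$ scalar,
\begin{equation}\label{eq:mem}
\begin{aligned}
\dot y(t)&=c_1(t)y(t-1)+c_2(t)w(t),\\
\dot w(t)&=c_3(t)y(t-1)+c_4(t)w(t-1).
\end{aligned}
\end{equation}
The interval $[p-1,p]$ is called \emph{round} $p$. Functions on it are written in the local time $s=t-p\in[-1,0]$. A \emph{bump} is a smooth compactly supported function.

\begin{lem}\label{lem:mem}
Let $\lambda_1,\ldots,\lambda_H$, $H\ge1$, be linear forms on $\R^D$, and put $P=3(H+D)+4$. There are smooth $P$-periodic $c_1,\ldots,c_4$, and bumps $\zeta_1,\ldots,\zeta_D$ supported in disjoint open intervals $U_1,\ldots,U_D\subset(-1,0)$, such that the histories $\psi_b=(\sum_jb_j\zeta_j,\,0)$, $b\in\R^D$, have the following properties.
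\begin{enumerate}[i)]
\item The solution of~\eqref{eq:mem} with history $\psi_b$ at time $0$ has history $\psi_{-b}$ at time $P$. Moreover, $w=\lambda_h(b)$ throughout round $3h+2$, for $1\le h\le H$.
\item For every continuous history at time $0$, the history at time $P$ is $\psi_b$ for some $b$.
\end{enumerate}
\end{lem}

\begin{proof}
Take disjoint open intervals $U_1,\ldots,U_D,U_*$ in $(-1,0)$, with $U_*$ to the right of the others. For each $j$, choose nonzero bumps $\zeta_j^p$, $-P\le p\le P$, supported in $U_j$, such that $\zeta_j^p=1$ on an interval containing the support of $\zeta_j^{p+1}$. Here $p$ is an index. Put $\zeta_j=\zeta_j^0$. Extend the list of forms by $\lambda_{H+j}(b)=-b_j$, let $p_j=3(H+j)+2$, and define
\[
\zeta_{j,p}=\begin{cases}\zeta_j^p,&0\le p<p_j,\\\zeta_j^{p-P},&p_j\le p\le P.\end{cases}
\]
Then $\zeta_{j,0}=\zeta_{j,P}=\zeta_j$, and $\zeta_{j,p-1}=1$ on the support of $\zeta_{j,p}$ unless $p=p_j$. On $[0,P]$, let the coefficients be zero except as follows.
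\begin{itemize}
\item \emph{Copy.} In round $p\ne p_j$, $c_1=\dot\zeta_{j,p}$ on $U_j$.
\item \emph{Write.} In round $p_j$, $c_2=\dot\zeta_{j,p_j}$ on $U_j$.
\item \emph{Load.} In round $p=3h+1$, $1\le h\le H+D$, the restriction of $c_3$ to each $U_j$ is a bump. Its support lies in that of $\zeta_{j,p}$, and its integral is the $j$th coefficient of $\lambda_h$.
\item \emph{Clear.} In round $3h+3$, $1\le h\le H+D$, $c_4$ is a bump in $(-1,0)$ with integral $-1$.
\item \emph{Reset.} In round $3$, the restriction of $c_1$ to $U_*$ is a bump with integral $-1$.
\end{itemize}
All coefficients vanish near the integers, so their periodic extensions are smooth.

i) Suppose that $y=\sum_j\tilde b_j\zeta_{j,p-1}$ in round $p-1$. In round $p$, a copy gives $\dot y=\tilde b_j\dot\zeta_{j,p}$ on $U_j$, which reproduces the height $\tilde b_j$ with the next shape. A write occurs while $w$ is constant, and it replaces the $j$th height by $w$. The reset has no effect, because $y(t-1)=0$ on $U_*$. A load adds $\lambda_h(\tilde b)$ to $w$. Then $w$ is constant in round $3h+2$, and the clear subtracts this constant, leaving $w=0$.

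By induction on the rounds, $w$ holds the values $\lambda_1(b),\ldots,\lambda_H(b)$ in turn before any height changes. After that, each $b_j$ in turn is replaced by $-b_j$. In round $P$ we have $w=0$ and $y=-\sum_jb_j\zeta_j$.

ii) Start from an arbitrary history. In round $1$, $y$ is constant on any interval where $\zeta_j^1=1$. So in round $2$, $y=B+\sum_jh_j\zeta_j^2$ for some constants $B,h_j$. In round $3$, $y=B+\sum_j(B+h_j)\zeta_j^3$ to the left of $U_*$, and the reset gives $y(3)=0$. In round $4$, $y=\sum_j(2B+h_j)\zeta_j^4$. No write occurs in rounds $4$ to $6$. The variable $w$ is constant in round $5$, so $w(6)=0$. From there on, the induction in i) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

\emph{One zone.} Fix $k\ge1$. Let $d=2k+1$ and $N=kd$, take $M$ from Lemma~\ref{lem:BU}, and put $D=dM$. The polarization identity
\[
\xi_1\cdots\xi_d=\frac1{2^dd!}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,(\epsilon_1\xi_1+\cdots+\epsilon_d\xi_d)^d
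\]
gives $G(b)=\sum_{h=1}^H\kappa_h\lambda_h(b)^d$, with linear forms satisfying $|\lambda_h|\le d$ on $[-1,1]^D$. Apply Lemma~\ref{lem:mem} to these forms. Let $\Theta$ be smooth, odd and bounded, with $\Theta(w)=w^d$ on $[-d,d]$. Let $c_5$ be $P$-periodic, equal in round $3h+2$, $1\le h\le H$, to a bump in $(-1,0)$ with integral $P\kappa_h$, and zero in the other rounds. Along the solution of~\eqref{eq:mem} starting from $\psi_b$,
\begin{equation}\label{eq:rew}
\int_0^Pc_5(t)\Theta(w(t))\,dt=P\sum_{h=1}^H\kappa_h\Theta(\lambda_h(b)).
\end{equation}
This expression is odd in $b$, and it equals $PG(b)$ on $[-1,1]^D$.

Fix a smooth $\omega:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Write $x=(\varrho\cos\vartheta,\varrho\sin\vartheta,y,w)$. For $\varrho>0$, define a smooth right-hand side $f_k(x,v)$ by~\eqref{eq:mem} and
\begin{equation}\label{eq:rad}
\dot\vartheta=2\pi/P,\qquad\dot\varrho=\varepsilon\big[-1+\omega(\varrho-10k)\,c_5\,\Theta(w)\big],
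\end{equation}
where $c_1,\ldots,c_5$ are now evaluated at $P\vartheta/(2\pi)$ instead of $t$. With $C=\sup|c_5|\,\sup|\Theta|$, choose $\varepsilon>0$ so small that
\begin{equation}\label{eq:eps}
\Lambda:=2P\varepsilon(1+C)\le1,\qquad2C\Lambda\sup|\omega'|\le1.
\end{equation}
Under $f_k$, the variable $\varrho$ varies by at most $\Lambda$ on any time interval of length $2P$.

Consider any solution governed by $f_k$. Within time $P$, the angle $\vartheta$ reaches a multiple of $2\pi$. One period later, the $(y,w)$ history is some $\psi_b$, and from then on it alternates between $\psi_b$ and $\psi_{-b}$, by Lemma~\ref{lem:mem}. By~\eqref{eq:rew}, the integral of $c_5\Theta(w)$ over each subsequent pair of periods is zero. Compare $\omega(\varrho-10k)$ with its value at the start of such a pair. The change of $\varrho$ over the pair is then at most
\[
\varepsilon\big[-2P+2PC\Lambda\sup|\omega'|\big]\le-\varepsilon P.
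\]
Hence the time for which a solution governed by $f_k$ can remain in the \emph{zone} $|\varrho-10k|<2$ has a bound depending only on $k$.

\emph{The system and its stability.} Define
\begin{equation}\label{eq:glue}
f(x,v)=-x+\sum_{k\ge1}\omega\Big(\frac{\varrho-10k}{2}\Big)\big[f_k(x,v)+x\big].
\end{equation}
The summands are supported in the disjoint sets $|\varrho-10k|\le4$. So $f$ is smooth, it equals $f_k$ in the $k$th zone, and it equals $-x$ for $\varrho\le6$.

Outside the zones, $\dot\varrho$ is a continuous function of $\varrho$ alone, and it is negative for $\varrho>0$. Thus $\varrho$ never crosses a value outside the zones upwards, and $\varrho(t)\le\varrho(0)+4$. The equations for $(y,w)$ are linear, with coefficients that are bounded when $\varrho$ is bounded. By Gronwall's lemma, the system is RFC. A solution leaves every zone that it visits downwards and in finite time, so eventually $\varrho\le6$ and $\dot x=-x$. The origin is clearly Lyapunov stable. The system is therefore GAS, and it is UGAS by Fact~\ref{f:2}.

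\emph{Two histories on one solution.} For the $k$th zone, let $\phi_b$ be the smooth history with
\[
\varrho(s)=10k-\varepsilon s,\qquad\vartheta(s)=2\pi s/P,\qquad(y,w)=\psi_b.
\]
By~\eqref{eq:eps}, the corresponding solution has $|\varrho-10k|\le1$ on $[-1,P]$. Suppose that $b\in[-1,1]^D$ and $G(b)=1$. Then~\eqref{eq:rew} and~\eqref{eq:rad} give $\varrho(P)=10k$, and $\dot\varrho=-\varepsilon$ in round $P$. With Lemma~\ref{lem:mem}, this shows that
\begin{equation}\label{eq:flip}
x_0=\phi_b\quad\Longrightarrow\quad x_P=\phi_{-b}.
\end{equation}

\emph{Failure of the functional.} Let $V=W(I_1,\ldots,I_k)$ have size at most $k$. Let $Y_i$ be the union of the intervals $U_j$ that carry the entries of the block $b^i$. The sets $Y_1,\ldots,Y_d$ are disjoint and $d>k$. So for each $s\in[-1,0]^k$ there is a least $i$ such that no coordinate of $s$ lies in $Y_i$. This partitions $[-1,0]^k$ into Borel sets $S_1,\ldots,S_d$.

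Evaluate a $k$-point term at $\phi_b$, and restrict its integral or supremum to a nonempty set $S\cap S_i$. The result is a continuous function of $b$, because the integrand is jointly continuous in $(s,b)$ and $S$ is compact. It is independent of $b^i$, because the pulses of that block and all their derivatives vanish outside $Y_i$. The term itself is the sum or the maximum of these restrictions. Hence $V(\phi_b)$ is determined by at most $kd=N$ continuous functions, each independent of a block. Lemma~\ref{lem:BU} provides $b\in[-1,1]^D$ with $G(b)=1$ and $V(\phi_{-b})=V(\phi_b)$. By~\eqref{eq:flip}, $V(x_P)=V(x_0)$.

For a functional of finite form, $k$ can be taken arbitrarily large. Since $P>k$ and $|x(t)|\ge10k-1$ on $[-1,P]$, this proves a).

For b), keep only the $k$th summand in~\eqref{eq:glue}. The preceding argument for functionals of size at most $k$ is unchanged. Now $|f(x,v)|\le L(|x|+|v|)$ globally, for some $L$. Each solution lies in the set $|\varrho-10k|<4$ during at most one time interval, whose length is bounded by a constant $T$ independent of the solution. At all other times $\dot x=-x$. The norm of the history grows by a factor of at most $e^{2LT}$ during that interval. Therefore $|x(t)|\le e^{1+(2L+1)T}e^{-t}\|\phi\|$, and the system is GES.\qed

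\section{Conclusions}

For locally Lipschitz systems with finitely many discrete delays, input-to-state stability and uniform global asymptotic stability were characterized by countably many pointwise inequalities for the associated nondelayed system. Single-integral functionals are thus sufficient for every such system that has these properties, provided that their lower envelope is allowed. The construction proves existence only: the number of functionals in one level may grow exponentially as the step is refined. It was also shown that no functional of finite form decreases strictly for a certain smooth, uniformly globally asymptotically stable system in dimension four, and that no bound on the size works for all smooth globally exponentially stable systems in that dimension. The examples use cutoff functions, and the corresponding question for polynomial systems is not settled here.

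\end{document}
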